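# ON THE OPTIMAL FIRST-ORDER EVALUATION COMPLEXITY OF COMPOSITE MINIMIZATION AND THE GEOMETRY OF THE PENALTY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Gould, and Toint showed that an $\epsilon$-critical point of $f+h(c)$, with $h$ convex and Lipschitz, can be found in $\mathcal O(\epsilon^{-2})$ evaluations of $f$, $c$, and their first derivatives. We determine when this bound can be improved, uniformly in the numbers of variables and components, if $f$ and $c$ have bounded, Lipschitz continuous Hessians. The answer depends on the Banach space whose norm measures $c$. Deterministic methods can improve the order if and only if that space is superreflexive; otherwise $\epsilon^{-2}$ is optimal even for quadratic data. For the $\ell_p$ and Schatten norms, the exact order is $\epsilon^{-2}$ if $p=1$ or $p=\infty$, $\epsilon^{-2+(p-1)/(4p-2)}$ if $1<p\le2$, and $\epsilon^{-11/6}$ if $2\le p<\infty$. These orders are also optimal for randomized methods, in sufficiently high dimension. No infinite-dimensional space allows the order $\epsilon^{-7/4}$ of smooth problems.

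**Key words.** nonsmooth optimization, exact penalty functions, evaluation complexity, lower bounds, randomized algorithms, uniformly convex norms

**AMS subject classifications.** 90C26, 90C30, 90C60, 68Q25, 46B20

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth, with gradient $g$ and Jacobian $J$, and let $h:\mathbb R^m\to\mathbb R$ be convex and Lipschitz. We study the cost of minimizing

$$\Phi_h(x)=f(x)+h(c(x)) \tag{1.1}$$

to the extent that the criticality measure

$$\Psi(x)=h(c(x))-\min_{|s|\le1}\left\{g(x)^Ts+h(c(x)+J(x)s)\right\} \tag{1.2}$$

is at most $\epsilon$. Here $|\cdot|$ denotes the Euclidean norm and its induced operator norms. Exact penalty functions, minimax problems, and nonlinear fitting problems have the form (1.1).

Cartis, Gould, and Toint [4] proved that $\mathcal O(\epsilon^{-2})$ evaluations of $(f,g,c,J)$ suffice when $g$ and $J$ are Lipschitz; see also [6]. As this is the order for steepest descent, they concluded that nonsmoothness does not affect the complexity. The smooth benchmark has since moved. When the Hessian is also Lipschitz, gradient methods need only $\mathcal O(\epsilon^{-7/4})$ evaluations [2, 10], and this is optimal [17, 18]. We ask what the term $h(c)$ costs under the corresponding assumptions on (1.1).

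The answer depends on an ingredient that plays no role in the order found in [4], namely the norm on $\mathbb R^m$ in which $h$ is Lipschitz and $c$ is smooth. We seek bounds independent of $n$ and $m$, so this norm cannot be exchanged for another. We obtain the following exact orders.

| Norm on $\mathbb R^m$ | Optimal number of evaluations |
|---|---|
| $\ell_1$, $\ell_\infty$, nuclear, spectral | $\Theta(\epsilon^{-2})$ |
| $\ell_p$ or Schatten-$p$, $1<p\le2$ | $\Theta(\epsilon^{-2+(p-1)/(4p-2)})$ |
| $\ell_p$ or Schatten-$p$, $2\le p<\infty$ | $\Theta(\epsilon^{-11/6})$ |

The upper bounds are attained deterministically, and the lower bounds hold for randomized methods. Thus the methods of [4] remain optimal for the polyhedral norms that motivated them.

The table is part of a general classification. Let $c$ take its values in finite-dimensional subspaces of an infinite-dimensional Banach space $X$. If $X$ is superreflexive, meaning that it has an equivalent uniformly convex norm, then the exponent can be reduced below $2$. If not, deterministic methods need $\Omega(\epsilon^{-2})$ evaluations, even for quadratic $f$ and $c$. In no case can the exponent be reduced below $11/6$.

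The closest earlier result is that of Hamaguchi, Marumo, and Takeda [7]. They prove that deterministic first-order methods need $\Omega(\epsilon^{-2})$ evaluations of a quadratic $f$ to achieve $\operatorname{dist}(0,g(x)+\partial P(x))\le\epsilon$, where $P$ is the indicator of a known polytope. That criterion requires exact complementarity, whereas (1.2) tolerates a complementarity error of $\epsilon$. In our examples $h\circ c$ is a known convex function, so our $\ell_1$ bound also gives the barrier for their criterion against randomized methods, with a nonpolyhedral $P$. In the other direction, Jiang et al. [9] attain $\mathcal O(\epsilon^{-7/4})$ for inequality constraints under the linear independence constraint qualification. We assume no constraint qualification. Uniform convexity is known to govern the regret of online convex optimization [16]; we are not aware of a corresponding classification for nonconvex evaluation complexity.

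Our method combines dual smoothing [13] with restarted and averaged momentum steps [10, 11]. The lower bounds use the chain technique of [3], slow quadratic links in the manner of [18], and, for randomized methods, the truncated likelihood argument of [15]. Their main ingredient is a chain of parabolic constraints along which each multiplier forces the next one to be large, whether or not complementarity holds.

Section 2 presents the method and its analysis. Sections 3.1 to 3.3 construct the hard problems, and section 3.4 derives the lower bounds and the classification. Section 4 discusses the scope of the results.

## 2. An accelerated first-order method for composite minimization.

Let $\|\cdot\|$ be a norm on $\mathbb R^m$, with dual norm $\|\cdot\|_*$. All Lipschitz constants are normalized to one.

**AF.1** $f$ and $c$ are twice continuously differentiable, with $|\nabla^2f(x)|\le1$ and $\|\nabla^2c(x)[s,t]\|\le|s||t|$ for all $x,s,t$. Both Hessians are Lipschitz with constant $1$ in these operator norms.

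**AF.2** $\Phi_h(0)-\inf\Phi_h\le\Delta$, where $\Delta\ge1$.

**AH.1** $h$ is convex and Lipschitz with constant $1$ with respect to $\|\cdot\|$.

For a Banach space $X$, let $\mathcal P(X,\Delta)$ be the class of all such problems in which $(\mathbb R^m,\|\cdot\|)$ is a subspace of $X$, with $n$ and $m$ arbitrary. The function $h$ is known, and an *evaluation* returns $f,g,c,J$ at one point. As in [4], only evaluations are counted.

Let $L(x,y)=f(x)+y^Tc(x)$. The domain of the conjugate $h^*$ lies in the dual unit ball. For $y$ in this domain, $\nabla^2_xL(\cdot,y)$ is bounded by $2$ and Lipschitz with constant $2$. The minimax theorem gives

$$\Psi(x)=\min_y\left\{\left[h(c(x))+h^*(y)-y^Tc(x)\right]+|\nabla_xL(x,y)|\right\}, \tag{2.1}$$

where the bracket is nonnegative.

In this section we also assume the following.

**AN.1** There are $q\ge2$, $\kappa\in(0,1]$, and a closed convex function $\omega$ from the dual unit ball to $[0,1]$ such that

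$$\omega\left(\tfrac12(y+z)\right)\le\tfrac12\omega(y)+\tfrac12\omega(z)-\tfrac12\kappa\|y-z\|_*^q .$$

For the $\ell_p$ and Schatten-$p$ norms, AN.1 holds with $\omega=\|\cdot\|_*^q$ [1]. We may take $q=p/(p-1)$ and $\kappa=2^{1-q}$ if $1<p\le2$, and $q=2$ and $\kappa=1/(2p-2)$ if $2\le p<\infty$. The assumption passes to subspaces with the same constants, by minimizing $\omega$ over the extensions of a functional.

### 2.1. The algorithm.

Let $0<\epsilon\le\kappa\,16^{-q-1}$, and set

$$\mu=\frac{\epsilon}{80},\qquad r=\left(\frac{\kappa\mu^q}{32}\right)^{1/(q+1)},\qquad\delta=\mu r,\qquad K=\left\lfloor\frac{r}{4\sqrt\delta}\right\rfloor. \tag{2.2}$$

Then $r\ge16\mu$, and

$$r^2\le\mu,\qquad r^3\le\delta\le r^2/16,\qquad K\ge r/(8\sqrt\delta). \tag{2.3}$$

Progress is measured by

$$\Phi_\mu(x)=\max_y\{L(x,y)-h^*(y)-\mu\omega(y)\},$$

which satisfies $\Phi_h-\mu\le\Phi_\mu\le\Phi_h$. At the current point $x$, let $y_*$ attain this maximum, write $g_y=\nabla_xL(x,y)$, and define

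$$\gamma(y)=\Phi_\mu(x)-L(x,y)+h^*(y)+\mu\omega(y),\qquad\psi(s)=\max_y\left\{g_y^Ts-\tfrac12\gamma(y)\right\}. \tag{2.4}$$

Both functions are convex, $\gamma\ge\gamma(y_*)=0$, and $\psi(0)=0$. By AN.1, the maximizer $y(s)$ in (2.4) is unique, so $\nabla\psi(s)=g_{y(s)}$.

> **Algorithm 2.1: A momentum method for minimizing $\Phi_h$.**
>
> **Step 0: Initialization.** Set $x=0$.
>
> **Step 1: Model construction.** Form $y_*$ and $\psi$ at $x$. Set $s_{-1}=s_0=0$.
>
> **Step 2: Momentum steps.** For $k=0,\dots,K-1$, let $G_k=\nabla_xL(x+s_k,y_*)-g_{y_*}$ and
> $$s_{k+1}=\arg\min_{|s|\le r}\left\{\psi(s)+G_k^Ts+|s-2s_k+s_{k-1}|^2\right\}.$$
> If $\Phi_\mu(x+s_{k+1})\le\Phi_\mu(x)-\delta$, replace $x$ by $x+s_{k+1}$ and go to Step 1.
>
> **Step 3: Termination.** Return $x+\bar s$, where $\bar s=K^{-1}\sum_{k=0}^{K-1}s_k$.

The subproblem in Step 2 is convex, and each step needs one evaluation.

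### 2.2. The complexity bound.

For the analysis only, let $H=\nabla_x^2L(x,y_*)$ and $\widehat\Phi(s)=\psi(s)+\frac12s^THs$. The first lemma shows that this model is reliable, and that a large change in the multiplier yields an additional decrease.

**LEMMA 2.1.** *Let AF.1, AH.1, and AN.1 hold, and let $|s|\le r$. Then*

$$\Phi_\mu(x+s)-\Phi_\mu(x)\le\widehat\Phi(s)+\delta. \tag{2.5}$$

*If $\|y(s)-y_*\|_*\ge2\mu/r$, the right-hand side may be reduced by $8\delta$.*

*Proof.* Fix $y\in\operatorname{dom}h^*$, and let $a=\|y-y_*\|_*$ and $b=\|y-y(s)\|_*$. Applying AN.1 at the midpoints of $[y,y_*]$ and $[y,y(s)]$ gives

$$\gamma(y)\ge\mu\kappa a^q,\qquad g_y^Ts-\tfrac12\gamma(y)\le\psi(s)-\tfrac12\mu\kappa b^q .$$

Since $|\nabla_x^2L(x,y)-H|\le a$, Taylor's theorem yields

$$L(x+s,y)-L(x,y)-\gamma(y)\le\widehat\Phi(s)+\tfrac13r^3+\left[\tfrac12r^2a-\tfrac14\mu\kappa a^q\right]-\tfrac14\mu\kappa\max\{a,b\}^q .$$

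The maximum of the left-hand side over $y$ is $\Phi_\mu(x+s)-\Phi_\mu(x)$.

By (2.2), $\mu\kappa(\mu/r)^q=32\delta$. The bracket is therefore at most $\delta/2$ if $a\le\mu/r$, and negative otherwise. Together with $r^3\le\delta$, this proves (2.5). Under the additional hypothesis, $\max\{a,b\}\ge\mu/r$, so the last term is at most $-8\delta$. □

**LEMMA 2.2.** *Let AF.1, AH.1, and AN.1 hold. If Step 3 is reached, then $\Psi(x+\bar s)\le\epsilon$.*

*Proof.* Let $d_k=s_{k+1}-s_k$ and $U=\max_{0\le k<K}|d_k|$. The optimality condition in Step 2 is

$$2(d_k-d_{k-1})+G_k+e_{k+1}=0, \tag{2.6}$$

where $e_{k+1}$ is a subgradient at $s_{k+1}$ of $\psi$ restricted to the ball. In particular,

$$e_{k+1}^T(s_{k+1}-s_{k-1})\ge\psi(s_{k+1})-\psi(s_{k-1}).$$

Also, $|G_k-Hs_k|\le r^2$. Multiplying (2.6) by $d_k+d_{k-1}=s_{k+1}-s_{k-1}$ and summing, we obtain

$$2|d_k|^2+s_k^THs_{k+1}+\psi(s_k)+\psi(s_{k+1})\le2r^2KU\le\tfrac12\sqrt\delta\,U .$$

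As $2s_k^THs_{k+1}=s_k^THs_k+s_{k+1}^THs_{k+1}-d_k^THd_k$ and $|H|\le2$, it follows that

$$|d_k|^2+\widehat\Phi(s_k)+\widehat\Phi(s_{k+1})\le\tfrac12\sqrt\delta\,U. \tag{2.7}$$

No trial point was accepted, so (2.5) gives $\widehat\Phi(s_k)\ge-2\delta$ for all $k\le K$. Hence (2.7) implies first that $U\le3\sqrt\delta$, and then that $\widehat\Phi(s_k)\le4\delta$. Consequently $|s_k|\le KU<r$, and $e_k=g_{y_k}$ with $y_k=y(s_k)$. The second part of Lemma 2.1 shows that $\|y_k-y_*\|_*<2\mu/r$, since otherwise $s_k$ would have been accepted.

Let $\bar y=K^{-1}\sum_{k=1}^Ky_k$. Averaging (2.6) and using (2.3), we find

$$|g_{\bar y}+H\bar s|\le r^2+2U/K\le49\mu .$$

Therefore

$$|\nabla_xL(x+\bar s,\bar y)|\le49\mu+r\|\bar y-y_*\|_*+r^2\le52\mu. \tag{2.8}$$

It remains to bound the bracket in (2.1). From (2.6), $|g_{y_k}|\le4U+2r\le5r$. Moreover, $|\psi(s_k)|\le4\delta+r^2\le2r^2$. Thus

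$$\gamma(y_k)=2\left(g_{y_k}^Ts_k-\psi(s_k)\right)\le14r^2 .$$

By convexity, $\gamma(\bar y)\le14r^2$, $|g_{\bar y}|\le5r$, and $\widehat\Phi(\bar s)\le3r^2$. Using (2.5) and Taylor's theorem, we deduce

$$\Phi_h(x+\bar s)\le\Phi_\mu(x)+4r^2+\mu,\qquad L(x+\bar s,\bar y)-h^*(\bar y)\ge\Phi_\mu(x)-20r^2 .$$

The bracket is therefore at most $\mu+24r^2\le25\mu$. With (2.8), this gives $\Psi(x+\bar s)\le77\mu\le\epsilon$. □

**THEOREM 2.3.** *Let AF.1, AF.2, AH.1, and AN.1 hold, and let $0<\epsilon\le\kappa\,16^{-q-1}$. Then Algorithm 2.1 returns a point with $\Psi\le\epsilon$ after at most*

$$C\,\kappa^{-1/(2q+2)}\,\Delta\,\epsilon^{-2+1/(2q+2)}$$

*evaluations, where $C$ is an absolute constant.*

*Proof.* Each return to Step 1 decreases $\Phi_\mu$ by at least $\delta$. The number of evaluations is thus at most $1+K(1+(\Delta+\mu)/\delta)$. Since $K/\delta\le\frac14r^{-1/2}\mu^{-3/2}$, the result follows from (2.2) and Lemma 2.2. □

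## 3. Lower bounds on the evaluation complexity.

An *algorithm* chooses its evaluation points and its output as measurable functions of previous answers and, if it is randomized, of a random seed. In this section it is given both $h$ and $c$ in advance, so that only $f$ is unknown.

We fix an integer $k_0\ge3$, the highest order of derivative to be controlled. The letter $C$ denotes constants depending only on $k_0$. The problems are first built at unit scale, and are rescaled in section 3.4.

### 3.1. A chain of parabolic constraints.

Given positive integers $N$ and $M$, a *chain* has variables $u_1,\dots,u_{N+1}$, $w_1,\dots,w_N$, and $z_{j,k}$ for $1\le j\le N$ and $1\le k<M$. Put

$$\zeta_{j,0}=w_j,\qquad\zeta_{j,k}=\sqrt M\,z_{j,k}\quad(1\le k<M),\qquad\zeta_{j,M}=u_{j+1},$$

and define

$$\phi_j=u_j^2-w_j-5,\qquad E=\frac M2\sum_{j=1}^N\sum_{k=1}^M(\zeta_{j,k-1}-\zeta_{j,k})^2,$$

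$$V=\frac12\sum_{j=1}^Nu_j^2,\qquad\beta=1+u_1+V .$$

We have

$$\tfrac12\le\beta\le\tfrac32+2V,\qquad E\ge\tfrac12\sum_j(w_j-u_{j+1})^2,\qquad|\nabla^2E|\le4M^2. \tag{3.1}$$

The underlying problem is to minimize $E-\beta$ subject to $\phi_j\le0$ and $u_j\ge0$. The next lemma limits the total decrease available, and shows how the multipliers propagate.

**LEMMA 3.1.** (i) *For all values of the variables,*

$$V\le\sum_j\phi_j+\sum_j(w_j-u_{j+1})+u_{N+1}+\tfrac{11}2N, \tag{3.2}$$

$$2V\le E+2\sum_j\phi_j+2u_{N+1}+13N. \tag{3.3}$$

(ii) *Let $y_0=1$. Suppose that $y_j\ge0$, $u_j\ge-\frac18$, and $(2y_j-1)u_j\ge y_{j-1}-\frac18$ for $1\le j\le N$. Then $y_N>\frac12$.*

*Proof.* Sum the identities $u_j^2=\phi_j+5+(w_j-u_{j+1})+u_{j+1}$ and use $u_j\le\frac12(u_j^2+1)$ for $2\le j\le N$. This gives (3.2). Then (3.3) follows from (3.1) and the inequality $a\le\frac14a^2+1$.

For (ii), suppose $y_{j-1}>\frac12$, so that $(2y_j-1)u_j>\frac38$. If $y_j\le\frac12$, then $2y_j-1\in[-1,0]$, and this product is at most $\frac18$. Hence $y_j>\frac12$, and the result follows by induction. □

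Let $D_1$ be the direction that increases $u_1$ by one, and let $D_{j+1}$ increase each of $\zeta_{j,0},\dots,\zeta_{j,M}$ by one. These directions leave $E$ unchanged, have disjoint supports, and have norm at most $\sqrt3$.

### 3.2. Two families of problems.

**The objectives.** *Family A* has a single chain. We set $B=M=1$ and

$$F=E-\beta+\tfrac12u_{N+1}^2 .$$

*Family B* has $B$ chains, indexed by $b$, with $N\ge34$. They are switched on in turn, so that the multipliers can have a small $\ell_q$ norm. The last variable of chain $b$ is denoted by $t_b$ and acts as its switch.

Fix a nondecreasing $\mathcal C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let

$$\tau(t)=\int_0^t\sigma(3-|a|)\,da,\qquad\vartheta(t)=\int_0^t\sigma(2a)\sigma(4-a)\,da .$$

Thus $\tau(t)=t$ on $[-1,1]$, and $\tau'$ vanishes outside $[-2,2]$. Similarly, $\vartheta'=1$ on $[1,2]$, and $\vartheta'$ vanishes outside $[\frac12,3]$. Define

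$$a_b=1-\sigma(t_b/N),\qquad U_b=\sum_{b'<b}a_{b'},\qquad\chi_b=a_b\,\sigma(2-U_b),$$

and, with $C_0=1+34\max\sigma'$,

$$F=\sum_bE_b-N^2\sum_b\chi_b\,\tau(\beta_b/N^2)-C_0N\sum_b\vartheta(t_b/N). \tag{3.4}$$

The indices with $U_b<1$ form an initial segment, so

$$0\le\chi_b\le1,\qquad\sum_b\chi_b\le\sum_{b:\,U_b<1}a_b\le2. \tag{3.5}$$

**Copies and keys.** In both families, list the variables chain by chain in the order

$$(u_1,w_1),\ z_{1,1},\dots,z_{1,M-1},\ (u_2,w_2),\ \dots,\ u_{N+1}.$$

The position in this list is the *level* of a variable; $u_j$ and $w_j$ share a level. There are $T=B(NM+1)$ levels.

Now replace each variable of level $k$ by many copies. They are indexed either by $\{1,\dots,d\}$ (*flat indexing*) or, for Family A only, by $\{1,\dots,d\}^k$ (*tree indexing*). All the copies together form $x\in\mathbb R^n$. A *key* $(i_1,\dots,i_T)$ selects, at level $k$, the copies with index $i_k$ or $(i_1,\dots,i_k)$, respectively. Let $\xi(x)$ be the vector of selected copies, and let $\xi_T(x)$ be its last entry.

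**The nonsmooth term.** Let $u(x)$ list all copies of all the $u_j$. Let $\phi(x)$ list the values $u^2-w-5$ for all equally indexed copies of all the pairs $(u_j,w_j)$. Take $p=1$ for Family A and $p\in(1,2]$ for Family B. Let $1/p+1/q=1$ and $\Lambda=8N^{1/q}$, and let $\Omega>0$. With flat indexing, define

$$P(x)=\left\|\left(\Lambda\phi(x),-\Omega u(x)\right)_+\right\|_p, \tag{3.6}$$

where the subscript $+$ denotes the positive part. With tree indexing, define

$$P(x)=\max\Big\{0,\ \max_{\text{keys}}\,8\sum_j\phi_j,\ \max_\alpha\left(-\Omega u_\alpha(x)\right)\Big\}, \tag{3.7}$$

where each sum is over the constraints selected by a key. Neither function depends on a particular key.

In both cases,

$$P(x)=\max_{(y,v)\in\mathcal Y}\left\{y^T\phi(x)-v^Tu(x)\right\}$$

for a compact convex set $\mathcal Y$ of nonnegative vectors, on which $\|y\|_q\le\Lambda$. For the selected constraints of any one chain, Hölder's inequality or (3.7) gives

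$$P(x)\ge\max\Big\{0,\ 8\sum_j\phi_j\Big\}. \tag{3.8}$$

**Perturbations.** The function $F$ is built from quadratic forms $Q_0,\dots,Q_B$. Here $Q_b=V_b$ for $b\ge1$, while $Q_0$ is $E+\frac12u_{N+1}^2$ in Family A and $\sum_bE_b$ in Family B. Given $n\times n$ matrices $\Gamma_e$ with $|\Gamma_e|\le\nu$, let $\widetilde F(x)$ be $F(\xi(x))$ with each $Q_e$ replaced by $Q_e(\xi(x))+x^T\Gamma_ex$. The objective is

$$\bar f(x)=\widetilde F(\pi(x))+\frac{|x|^2}{2\rho}. \tag{3.9}$$

In Family A, $\pi$ is the identity, so $\bar f$ is quadratic. In Family B, $\pi(x)=\rho\,\tau(|x|/\rho)\,x/|x|$. This map is the identity on $|x|\le\rho$, and $|\pi|\le2\rho$ everywhere.

We take $\rho=C_1B^2N^2M^2$, with $C_1$ a sufficiently large constant. We then take $\nu\le1/(8\rho)$ so small that $\widetilde F-F\circ\xi$ and its first $k_0$ derivatives are bounded by $\rho^{-k_0}$ on $|x|\le2\rho$. By the chain rule, $1/\nu$ can be chosen polynomial in $BNM$ and independent of $d$.

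**LEMMA 3.2.** *In both families, for every key and all $\Gamma_e$ with $|\Gamma_e|\le\nu$,*

(i) $|\nabla^2\bar f|\le CM^2$, *and* $|\nabla^k\bar f|\le CN^{2-k}$ *for* $3\le k\le k_0$;

(ii) $\bar f(0)+P(0)-\inf(\bar f+P)\le CNB$;

(iii) $x^T\nabla\bar f(x)+P(x)\ge|x|^2/(2\rho)-CB^2N^2$ *for all $x$.*

*The constants do not depend on $C_1$.*

*Proof.* In both families, $\bar f(0)+P(0)=-1$.

In Family A, (i) is immediate. By (3.1), (3.3), and (3.8),

$$F+P\ge\tfrac12u_{N+1}^2-2u_{N+1}-15N\ge-17N,$$

$$\xi^T\nabla F+P\ge2E-1-4V+u_{N+1}^2+P\ge-31N .$$

The perturbations change these quantities by at most $2\nu|x|^2$ and $4\nu|x|^2$. Parts (ii) and (iii) follow from $\nu\le1/(8\rho)$.

Now consider Family B. Differentiate (3.4) along a unit direction $e$ in the variables $\xi/N$. Each function $\tau(\beta_b/N^2)$ has bounded derivatives of every order, because $\tau'$ has compact support. Let $e_b$ be the component of $e$ belonging to $t_b$. The $k$th derivative of $a_b$ is bounded by $C|e_b|^k$. Its first derivative is also bounded by $C\sqrt{a_b}\,|e_b|$, since $1-\sigma$ is nonnegative with bounded second derivative.

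Only indices with $U_b<1$ contribute to the second sum in (3.4). By (3.5) and the Cauchy–Schwarz inequality, the absolute values of the $k$th derivatives of $a_b$ sum to at most $C$ over these indices, for $0\le k\le k_0$. This also bounds the derivatives of $U_b$. Leibniz's rule now gives

$$\Big|\nabla^k\Big(F-\sum_bE_b\Big)\Big|\le CN^{2-k}\qquad(2\le k\le k_0).$$

We have $|\nabla^k\pi|\le C\rho^{1-k}$ and $\rho\ge NM^2$, and $|\nabla\widetilde F|\le CM^2\rho$ on the range of $\pi$. The chain rule therefore yields (i).

If $\chi_b>0$, then $t_b<2N$. So (3.1), (3.3), and (3.8) give $\beta_b\le E_b+\frac14P+19N$. By (3.5) and $\tau(t)\le t$ for $t\ge0$,

$$F+P\ge-38N-3C_0NB .$$

This proves the bound in (ii) on $|x|\le\rho$. Elsewhere, $\bar f\ge\rho/2-4N^2-3C_0NB-1\ge0$.

Finally, $\xi^T\nabla E_b\ge0$, while $\sigma'$, $\tau'$, and $\vartheta'$ have compact support. Hence $z^T\nabla\widetilde F(z)\ge-CB^2N^2$ for $|z|\le2\rho$. The quantity $x^T\nabla(\widetilde F\circ\pi)(x)$ equals this expression at $z=\pi(x)$, multiplied by a factor in $[0,2]$. This proves (iii). □

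Call $x$ *nearly critical* if some $(y,v)\in\mathcal Y$ satisfies

$$\left|\nabla\left(\bar f+y^T\phi-v^Tu\right)(x)\right|\le\tfrac1{100},\qquad P(x)-y^T\phi(x)+v^Tu(x)\le N. \tag{3.10}$$

**LEMMA 3.3.** *Given $d$, there is an $\Omega$, independent of the key and the $\Gamma_e$, such that every nearly critical point satisfies $|x|\le\rho$ and $\xi_T(x)\ge\frac38$.*

*Proof.* Each component of $\phi$ satisfies $x^T\nabla\phi_\alpha(x)\ge\phi_\alpha(x)$. Multiplying the gradient in (3.10) by $x$ and using Lemma 3.2(iii), we obtain

$$\frac{|x|^2}{2\rho}\le\frac{|x|}{100}+N+CB^2N^2 .$$

Hence $|x|\le\rho/25$ if $C_1$ is large.

As $x$ and $y$ are now bounded, the first inequality in (3.10) bounds $|v|$ independently of $\Omega$. The second then bounds $P(x)$ independently of $\Omega$. Since $P(x)\ge-\Omega u_\alpha(x)$ for every $\alpha$, we may choose $\Omega$ so large that

$$u(x)\ge-\tfrac18,\qquad v^T(-u(x))_+\le1. \tag{3.11}$$

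Let $R=\nabla(F\circ\xi+y^T\phi-v^Tu)(x)$. By (3.9) and (3.10),

$$|R|\le\tfrac1{100}+\tfrac1{25}+\tfrac1{100}<\tfrac1{16}.$$

Within a chain, let $u_j,w_j,\phi_j,y_j,v_j$ refer to the selected copies, and put $R_j=R^TD_j$. The vector of all the $R_j$, over all chains, has Euclidean norm below $\frac18$.

*Family A.* With $y_0=1$,

$$R_j=(2y_j-1)u_j-y_{j-1}-v_j\quad(j\le N),\qquad R_{N+1}=u_{N+1}-y_N-v_{N+1}.$$

Lemma 3.1(ii) gives $y_N>\frac12$, and so $u_{N+1}\ge\frac38$.

*Family B.* We first bound the constraint violation. In chain $b$, put $y_0=\lambda_b=\chi_b\,\tau'(\beta_b/N^2)\in[0,\chi_b]$. Then

$$R_j=(2y_j-\lambda_b)u_j-y_{j-1}-v_j\qquad(j\le N). \tag{3.12}$$

The direction that increases each $\zeta_{j,k}$ by $1-k/M$ has norm at most $\sqrt2$. Multiplying $R$ by it gives

$$|w_j-u_{j+1}-y_j|\le\tfrac18. \tag{3.13}$$

In particular, $w_j\ge-\frac14$. If $\phi_j>0$, it follows that $u_j>2$ and $\phi_j\le u_j^2$. Solving (3.12) for $y_j$ then shows that

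$$y_j\phi_j\le\tilde y_j\phi_j+v_ju_j,\qquad\text{where}\quad\tilde y_j=\tfrac12\lambda_b+\tfrac14\left(y_{j-1}+|R_j|\right).$$

For an unselected constraint, set $\tilde y_\alpha=y_\alpha$. This is minus the component of $R$ at the corresponding copy of $w$. Since $q\ge2$, (3.5) gives

$$\|\tilde y\|_q\le\tfrac32N^{1/q}+\tfrac14\Lambda+\tfrac1{32}+\tfrac1{16}\le\tfrac12\Lambda .$$

By (3.10), (3.11), and Hölder's inequality,

$$\Lambda\|\phi_+\|_p\le P(x)\le N+1+\tfrac12\Lambda\|\phi_+\|_p .$$

Thus $\Lambda\|\phi_+\|_p\le4N$, and $\sum_j\phi_j\le N/2$ in every chain.

Suppose that some switch is below $2N$, and let $t_b$ be the first one. Then $U_b=0$. In this chain, $\sum_{j\ge1}y_j\le N^{1/p}\Lambda=8N$. So (3.2) and (3.13) give $V\le\frac{129}8N$, whence $\beta_b\le34N\le N^2$. For $b'>b$, the function $\chi_{b'}$ is nondecreasing in $t_b$, and $\beta_{b'}>0$. Consequently,

$$R_{N+1}\le34\,\sigma'(t_b/N)-C_0\,\vartheta'(t_b/N)-y_N .$$

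If $t_b\ge N$, the right-hand side is at most $-1$. If $t_b<N$, then $\lambda_b=1$ and $\sigma'(t_b/N)=0$, and Lemma 3.1(ii) shows that it is below $-\frac12$. Both cases contradict $|R_{N+1}|<\frac18$. Hence $\xi_T(x)=t_B\ge2N$. □

### 3.3. Concealing the key.

Without the matrices $\Gamma_e$, a gradient at a generic point could disclose the whole key. We show that they can be chosen so that the last level stays hidden for $T-1$ evaluations.

**LEMMA 3.4.** *Consider an algorithm that makes fewer than $T$ evaluations of $(\bar f,\nabla\bar f)$, and let $z$ be the image of its output under $\pi$. There are a key and matrices $\Gamma_e$, with $|\Gamma_e|\le\nu$, for which*

$$|\xi_T(z)|\le|z|/(16\rho) \tag{3.14}$$

(i) *if the algorithm is deterministic and $d$ exceeds a polynomial in $BNM$;*

(ii) *with probability at least $\frac34$ if the algorithm is randomized, the indexing is flat, and $d$ exceeds a number depending only on $B$, $N$, $M$, and $k_0$.*

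*Proof.* We may assume that there are $T-1$ evaluations. Let $z_1,\dots,z_T$ be the images under $\pi$ of the evaluation points and the output. Orthonormalize them successively to obtain $\hat z_1,\dots,\hat z_T$, adding a new direction by a fixed rule whenever a vector is dependent. Let $P_k$ be the orthogonal projector onto the span of the first $k$ of them, and let $P_k^\perp=I-P_k$.

Write $Q_e(\xi(x))=x^TS_ex$ and $A_e=S_e+\Gamma_e$. The matrices $S_e$ consist of at most $2T$ terms $aa^T$ in all. Each vector $a$ has $\|a\|_1\le2M$ and is supported on selected copies of one level or of two consecutive levels. The higher of these is called the level of the term.

We shall use the following observation. Suppose that

$$\text{every selected coordinate of }z_k\text{ of level at least }k\text{ has modulus at most }|z_k|/(16\rho). \tag{3.15}$$

Then the $k$th answer can be computed from $i_1,\dots,i_k$ and the vectors $A_ez_k$ and $A_e^Tz_k$. Indeed, apart from the quadratic forms, $F$ involves only $u_1$ in Family A, and only the first and last variables of each chain in Family B. In the latter case, (3.15) makes every switch of level at least $k$ no larger than $\frac18$. Near such a value, $a_b=1$ and $\vartheta(t_b/N)=0$, and all later chains have $\chi_{b'}=0$.

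(i) After seeing $z_k$, choose $i_k$ so that the selected coordinate vectors $e$ of level $k$ satisfy $|P_ke|^2\le T/d$. This is possible because there are $d$ choices and $\operatorname{trace}P_k\le T$.

Define $A_e$ by replacing $a$ with $P_{k-1}^\perp a$ in each term of level $k$. Such a term annihilates $z_1,\dots,z_{k-1}$, and is known once $i_k$ has been chosen. We can therefore answer the $k$th evaluation by the rule in the observation.

If $\sqrt{T/d}\le1/(16\rho)$, then (3.15) holds for all $k$, so the answers are correct and (3.14) holds. Finally,

$$|\Gamma_e|\le16\,TM^2\sqrt{T/d}\le\nu$$

for polynomially large $d$.

(ii) Draw the key uniformly, and let the $\Gamma_e$ have independent $\mathcal N(0,\varsigma^2)$ entries, with $\varsigma=\nu/(3\sqrt n)$. Then $|\Gamma_e|\le\nu$ for all $e$, except with probability at most $(B+1)e^{-n/2}$ [5, Theorem II.13]. Fix the algorithm's seed.

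The maps

$$\Pi_k(A)=P_{k-1}^\perp AP_{k-1}^\perp-P_k^\perp AP_k^\perp$$

are mutually orthogonal projections for the Frobenius inner product. Consider the experiment in which step $k$ discloses $i_k$ and $Z_k=(\Pi_kA_e)_e$, and answers the algorithm by the rule in the observation. This is possible because $Z_1,\dots,Z_k$ determine $A_ez_k$ and $A_e^Tz_k$. The experiment agrees with the true run as long as (3.15) holds.

Let $\mathbb P$ be its law. Given the key and the past, $Z_k$ is Gaussian on the range of $\Pi_k$, with mean $(\Pi_kS_e)_e$ and variance $\varsigma^2$ in each direction. Let $\mathbb Q$ be the law obtained by omitting from this mean all terms of level above $k$. Under $\mathbb Q$, the vector $\hat z_k$ is independent of $i_k,\dots,i_T$.

For numbers $b_k$ chosen below, let $\mathcal G_k$ be the event that every selected coordinate of $\hat z_k$ of level at least $k$ has modulus at most $\sqrt{b_k/d}$. Since $|\hat z_k|=1$, Markov's inequality gives

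$$\mathbb Q(\mathcal G_k^c)\le1/b_k .$$

We have $\|\Pi_k(aa^T)\|_F\le\sqrt2\,|a|\,|a^T\hat z_k|$ and $n\le2Td$. Hence, on $\mathcal G_k$, the two conditional means of $Z_k$ differ by a vector of squared norm at most $K_0b_k\varsigma^2$, where $K_0$ does not depend on $d$. The conditional second moment under $\mathbb Q$ of their likelihood ratio is then at most $e^{K_0b_k}$.

The event $\mathcal G_k$ is determined by the key and $Z_1,\dots,Z_{k-1}$. Let $\mathcal L_{k-1}$ be the likelihood ratio $d\mathbb P/d\mathbb Q$ of these data. Successive conditioning gives

$$\mathbb E_{\mathbb Q}\left[\mathcal L_{k-1}^2\,\mathbf 1_{\mathcal G_1\cap\dots\cap\mathcal G_{k-1}}\right]\le\exp\Big(K_0\sum_{j<k}b_j\Big).$$

Choose $b_k=(8T)^2\exp(K_0\sum_{j<k}b_j)$. The Cauchy–Schwarz inequality yields

$$\mathbb P\left(\mathcal G_1\cap\dots\cap\mathcal G_{k-1}\cap\mathcal G_k^c\right)\le\frac1{8T}.$$

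The $b_k$ do not depend on $d$. We may thus take $d$ so large that $\sum_k\sqrt{b_k/d}\le1/(16\rho)$ and $(B+1)e^{-n/2}\le\frac18$. With probability at least $\frac34$, all the events $\mathcal G_k$ occur and all the $\Gamma_e$ have norm at most $\nu$. In that case (3.15) holds for every $k$, and so does (3.14). Averaging over the seed and applying Fubini's theorem gives one key and one choice of the $\Gamma_e$ with the stated property. □

### 3.4. The optimal orders.

We now rescale the two families.

**THEOREM 3.5.** *Let $1\le p\le2$ and $k_0\ge3$. There is $\kappa_{\rm low}>0$ such that the following holds for all $\Delta\ge1$ and $0<\epsilon\le\kappa_{\rm low}$. For every randomized algorithm that makes at most*

$$\kappa_{\rm low}\,\Delta\,\epsilon^{-2+(p-1)/(4p-2)} \tag{3.16}$$

*evaluations, there is a problem in $\mathcal P(\ell_p,\Delta)$ on which its output satisfies $\Psi>\epsilon$ with probability at least $\frac34$.*

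*The problem is an exact penalty function $f+\|c_+\|_p$ for convex quadratic and affine inequality constraints. The derivatives of $f$ of orders $2$ to $k_0$ are bounded by one, and $f$ is quadratic if $p=1$. For deterministic algorithms, $n$ and $m$ are polynomial in $\Delta/\epsilon$.*

*Proof.* Use flat indexing. Choose $d$ by Lemma 3.4 and then $\Omega$ by Lemma 3.3. Let $\bar c=(\Lambda\phi,-\Omega u)$ and $h=\|(\cdot)_+\|_p$, so that $P=h\circ\bar c$ and $\|\nabla^2\bar c[s,t]\|_p\le2\Lambda|s||t|$. For $r\ge1/N$, set

$$f(x)=100\,\epsilon r\,\bar f(x/r),\qquad c(x)=100\,\epsilon r\,\bar c(x/r). \tag{3.17}$$

Since $h$ is positively homogeneous, (2.1) shows that $x/r$ is nearly critical whenever $\Psi(x)\le\epsilon$. The conclusion of Lemma 3.3 is incompatible with (3.14). Hence any algorithm making fewer than $T$ evaluations fails as claimed. It remains to choose the parameters.

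If $p=1$, use Family A with $r=C_2\epsilon$. For a large constant $C_2$, Lemma 3.2(i) gives AF.1. By Lemma 3.2(ii), AF.2 holds with $N=\lfloor\Delta/(C_3\epsilon^2)\rfloor$ and $C_3$ large. For small $\epsilon$ we have $rN\ge1$, and $T=N+1$ has the order (3.16).

If $p>1$, use Family B with

$$N=\left\lfloor(C_2\epsilon)^{-q/(q+1)}\right\rfloor,\qquad M=\left\lceil N^{1/(2q)}\right\rceil,\qquad B=\left\lfloor\frac{\Delta}{C_3\epsilon}\right\rfloor,\qquad r=\frac1N .$$

By Lemma 3.2, $\nabla^2f$ and $\nabla^2c$ are bounded by $C\epsilon N^{1+1/q}$, and the derivatives of $f$ of orders $3$ to $k_0$ by $C\epsilon N$. The initial gap is at most $C\epsilon B$. Thus AF.1, AF.2, and the stated derivative bounds hold for large $C_2$ and $C_3$. Finally, $T\ge BNM$, which is of order $\Delta\epsilon^{-2+1/(2q+2)}$, and $1/(2q+2)=(p-1)/(4p-2)$. □

The next theorem identifies the spaces for which the bound of [4] is optimal. It relies on two classical facts.

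- If $X$ is superreflexive, then $X^*$ has an equivalent norm that is uniformly convex of some power type $q<\infty$ [14]. A multiple of its $q$th power satisfies AN.1.
- If $X$ is not superreflexive, then for every $K$ there are $x_1,\dots,x_K$ in the unit ball of $X$ and $y_1,\dots,y_K$ in the unit ball of $X^*$ such that $\langle y_k,x_j\rangle$ equals $\frac12$ for $k\le j$ and $0$ for $k>j$ [8].

**THEOREM 3.6.** *Let $X$ be a Banach space, let $\Delta\ge1$, and let $\epsilon$ be sufficiently small.*

(i) *If $X$ is superreflexive, there is $\gamma_X>0$ such that $\mathcal O(\Delta\epsilon^{-2+\gamma_X})$ evaluations suffice to achieve $\Psi\le\epsilon$ on $\mathcal P(X,\Delta)$.*

(ii) *Otherwise, the worst-case number of evaluations required by deterministic algorithms is $\Theta(\Delta\epsilon^{-2})$. The lower bound holds with $f$ and $c$ quadratic and $h$ polyhedral.*

*Proof.* Part (i) follows from Theorem 2.3, and the upper bound in (ii) from [4, Theorem 2.7].

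For the lower bound, use Family A with tree indexing. We must realize (3.7) in $X$. Number the $K=d^N$ strings $(i_1,\dots,i_N)$ lexicographically, and take $x_j$ and $y_k$ as above, with $x_0=0$. A component $\phi_\alpha$ is selected exactly by the strings with a given prefix, and these form an interval $[k_1,k_2]$. Put

$$\eta_\alpha=x_{k_2}-x_{k_1-1}.$$

Then $\|\eta_\alpha\|\le2$, and $\langle y_k,\eta_\alpha\rangle$ equals $\frac12$ if string $k$ selects $\phi_\alpha$, and $0$ otherwise.

As $X$ is infinite-dimensional, we can choose one vector $\eta'_\alpha$ for each component of $u(x)$, all annihilated by the $y_k$ and linearly independent modulo the span of the $\eta_\alpha$. Take biorthogonal functionals $y'_\alpha$ that vanish on that span. Rescale both so that $\|y'_\alpha\|_*\le1$ and $\langle y'_\alpha,\eta'_\alpha\rangle=\Omega$. Define

$$\bar c(x)=16\sum_\alpha\phi_\alpha(x)\,\eta_\alpha-\sum_\alpha u_\alpha(x)\,\eta'_\alpha,$$

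$$h(\cdot)=\max\Big\{0,\ \max_k\langle y_k,\cdot\rangle,\ \max_\alpha\langle y'_\alpha,\cdot\rangle\Big\}.$$

Then AH.1 holds, $h\circ\bar c$ equals (3.7), and $\|\nabla^2\bar c[s,t]\|\le64|s||t|$. The proof is completed as in the case $p=1$ of Theorem 3.5, using Lemma 3.4(i). □

**COROLLARY 3.7.** *Let $\Delta\ge1$, and consider algorithms that achieve $\Psi\le\epsilon$ with probability at least $\frac12$ on every problem in $\mathcal P(X,\Delta)$. If $X$ is $\ell_p$ or the Schatten-$p$ class, the optimal number of evaluations as $\epsilon\to0$ is $\Delta$ times the order in the table of section 1, with constants depending only on $p$. For every infinite-dimensional $X$, it is $\Omega(\Delta\epsilon^{-11/6})$.*

*Proof.* The upper bounds follow from Theorem 2.3 and [4].

Suppose that for every $m$ there is a linear map $I:\ell_p^m\to X$ with $\|v\|_p\le\|Iv\|\le2\|v\|_p$. Replacing $(f,c,h)$ by $(f/2,\,Ic/2,\,h\circ I^{-1})$ halves $\Phi_h$ and $\Psi$, and so transfers Theorem 3.5 to $X$.

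Such maps exist with $p=2$ for every infinite-dimensional $X$, by Dvoretzky's theorem [12]. They exist with $p=1$ for $X=\ell_\infty$, which contains each $\ell_1^m$ isometrically. Finally, the diagonal matrices give a copy of $\ell_p^m$ in the Schatten-$p$ class. □

## 4. Discussion and conclusions.

When only first derivatives are Lipschitz, composite and smooth problems have the same evaluation complexity. When the Hessians are also Lipschitz, we have shown that they do not, if the bound is to be independent of $n$ and $m$. The size of the gap depends on the norm. No norm does better than the Euclidean one, and the $\ell_1$ and $\ell_\infty$ norms allow no acceleration at all. Since $k_0$ is arbitrary, further smoothness of any fixed order does not change these exponents. This contrasts with the smooth case, where a Lipschitz third derivative lowers the exponent to $5/3$ [2, 18].

Theorem 3.5 also applies to nonlinear programming with bounded multipliers. Suppose that $y\ge0$ and $\|y\|_q\le1$, and that $|g+J^Ty|$, $\|c_+\|_p$, and $|y^Tc|$ are each at most $\epsilon/3$. Then $\Psi\le\epsilon$ by (2.1). Hence (3.16) bounds from below the cost of finding such approximate KKT points of inequality-constrained problems, whether or not a penalty function is used.

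The results have several limitations.

- They are uniform in the dimensions, and faster rates can hold when $m$ is restricted. For example, $\ell_\infty^m$ with $m\ge3$ satisfies AN.1 with $q=2$, $\omega=\|\cdot\|_{1+1/\log m}^2$, and $\kappa$ of order $1/\log m$ [1]. In its range of validity, Theorem 2.3 then gives $\mathcal O((\log m)^{1/6}\Delta\epsilon^{-11/6})$. The order $\epsilon^{-2}$ therefore needs exponentially many components for $\ell_\infty$, whereas polynomially many suffice for $\ell_1$ against deterministic methods.
- The dimension is exponentially large in Theorem 3.6(ii), and a tower of exponentials in the randomized bounds. We do not know whether randomization helps in polynomial dimension.
- The examples contain heavily weighted bound constraints. This is allowed here, as in [4], because no bound on $J$ is assumed. We make no claim for problems with equality constraints only.
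- Algorithm 2.1 uses the Lipschitz constants and exact solutions of its convex subproblems.

For a general superreflexive space, we have shown that the exponent lies in $[11/6,2)$. Its exact value is determined here when the space satisfies AN.1 with exponent $q$ and contains the spaces $\ell_{q/(q-1)}^m$ uniformly. The remaining cases are open.
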